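# Exact Reduction of Quantum Relative Entropy on Compact Sets of Positive Definite Matrices to Symmetric Programming with a Separable Objective Function

Claude

*Autonomous unpublished manuscript*

**Abstract** On every compact set of pairs of positive definite matrices, we represent the quantum relative entropy exactly as the optimal value of a problem with linear and semidefinite constraints. The objective is a linear function plus a sum of perspectives of one elementary scalar function, which depends only on the order of the matrices and has a matrix monotone derivative. The semidefinite constraint has finite size, which we do not estimate. For $-\mathrm{Tr}(C\ln X)$, with $C$ positive definite and the spectrum of $X$ between given positive bounds, we obtain a small explicit formulation using classical relative entropy. In contrast, already for $2\times2$ matrices, the inequality $Z\preceq\ln X$ cannot be described by convex semialgebraic constraints and finitely many convex trace functions definable in an o-minimal expansion of the real exponential field.

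**Keywords** Symmetric programming · Quantum relative entropy · Matrix monotone functions · Extended formulations

## 1 Introduction

This paper concerns the modelling power of the functions $\mathrm{tr}\,g(x)$, where $x$ lies in a symmetric cone and $g'$ is matrix monotone. They are compatible with the standard barrier [10], and Faybusovich and Zhou [11] minimized them by a long-step path-following algorithm. After comparing it with the package CVXQUAD [9], they remarked that the two approaches serve classes of problems with little overlap. Indeed, only one of the four functions listed in [9, Table 1], the von Neumann entropy, has the form $\mathrm{tr}\,g(x)$. The others are $\mathrm{Tr}(C\ln X)$, the quantum relative entropy
$$S(X\|Y)=\mathrm{Tr}(X\ln X-X\ln Y),$$
and the matrix-valued operator relative entropy. All three depend on eigenvectors as well as eigenvalues.

We ask whether this difference survives when auxiliary variables and perspectives $b\,g(a/b)$ are allowed. On compact sets of positive definite arguments, it disappears for the two scalar-valued functions. Each has an exact formulation in which all matrix variables enter through linear and semidefinite constraints, and a single scalar function $g$ with matrix monotone derivative suffices. For the operator relative entropy the difference persists, for every finite choice of functions $g$ definable in an o-minimal expansion of the real exponential field.

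The paper is organized as follows. Section 2 introduces the scalar functions. Section 3 develops a calculus of semidefinite certificates, and section 4 applies it to Ritz values. Section 5 contains the main representation theorem. Section 6 gives an explicit formulation for $-\mathrm{Tr}(C\ln X)$ with $C\succ0$, and section 7 contains the negative result.

Exact formulations are known for the von Neumann entropy, through majorization [1,4], and for Lieb's trace functions with rational exponents [7]. For $S(X\|Y)$, the available tools are approximations [9] and barriers for the matrix function itself [8,15]. We know of no earlier exact reduction to scalar functions. We borrow quadrature and repeated roots from [9], and the passage from factorizations to formulations from [13]. Using curvature to obtain semidefinite certificates goes back to [16]. Here the curvature degenerates, and we control the degeneration by the Lanczos process (see [12]). Section 7 is in the spirit of the lower bound in [6], but uses a different argument.

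## 2 Scalar functions and divided differences

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, and $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ for eigenvalues. For a smooth function $\phi$ on a compact interval, put $\|\phi\|_l=\max_{j\le l}\sup|\phi^{(j)}|$.

Divided differences are denoted by $\phi[z_0,\dots,z_l]$, and $t^{(K)}$ stands for the node $t$ repeated $K$ times. They are smooth and symmetric in the nodes and satisfy
$$|\phi[z_0,\dots,z_l]|\le\|\phi\|_l,\qquad \partial_{z_0}\phi[z_0,\dots,z_l]=\phi[z_0,z_0,\dots,z_l].$$
Moreover,
$$\phi(s)=\sum_{j=1}^{l}\phi[z_1,\dots,z_j]\prod_{i<j}(s-z_i)+\phi[z_1,\dots,z_l,s]\prod_{i\le l}(s-z_i), \tag{1}$$
where the sum is the Hermite interpolant. For these facts see [3].

For an even integer $K\ge2$ define
$$g_K(p)=-K\int_0^\infty\frac{\ln(1+pt)}{(1+t)^{K+1}}\,dt,\qquad \hat g_K(a,b)=b\,g_K(a/b),\qquad \hat g_K(a,0)=0. \tag{2}$$

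**Proposition 2.1** *The function $g_K$ is convex and continuously differentiable on $[0,\infty)$, and $g_K'$ is matrix monotone. Furthermore,*
$$\ln[s,t^{(K)}]=t^{-K}g_K(t/s),\qquad s,t>0. \tag{3}$$
*The function $\hat g_K$ is convex and continuous on $\mathbb R^2_+$, and for $a,b>0$,*
$$|D^3\hat g_K(a,b)(\xi,\xi,\xi)|\le3\,D^2\hat g_K(a,b)(\xi,\xi)\,\big[(\xi_1/a)^2+(\xi_2/b)^2\big]^{1/2}. \tag{4}$$

*Proof.* The first assertions follow by differentiating (2), since $p\mapsto-t/(1+pt)$ is matrix monotone. We have
$$-\ln s=\int_0^\infty\Big(\frac1{s+u}-\frac1{1+u}\Big)du. \tag{5}$$
As $K$ is even, this gives $\ln[s,t^{(K)}]=-\int_0^\infty(s+u)^{-1}(t+u)^{-K}du$. Rescaling $u$ by $t$ and integrating by parts yields (3).

The inequality $\ln(1+u)\le\sqrt u$ shows that $|\hat g_K(a,b)|=O(\sqrt{ab})$, which gives continuity on the boundary. Finally, (2) implies that $\vartheta=-pg_K'''(p)/g_K''(p)$ lies in $[0,2]$. With $p=a/b$, direct differentiation along $\xi$ gives
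$$D^3\hat g_K=-\big(\vartheta\,\xi_1/a+(3-\vartheta)\,\xi_2/b\big)D^2\hat g_K,$$
and (4) follows. □

By (3), $g_K$ is elementary:
$$g_K(p)=u^{-K}\Big(\sum_{j=1}^{K-1}\frac{u^j}{j}-\ln p\Big),\qquad u=1-\frac1p,\quad p\ne0,1.$$

**Proposition 2.2** *If $Y_i\succ0$ and $\sum_iR_i^TR_i=I$, then*
$$\ln\Big(\sum_iR_i^TY_iR_i\Big)\succeq\sum_iR_i^T\ln(Y_i)R_i.$$

This is Jensen's operator inequality [14] for the operator concave function $\ln$ (see also [2, Chapter V]).

## 3 Properties of factorizable kernels

Let $\mathcal X$ be a subset of a finite-dimensional real vector space. A *kernel* is a real function of $(x,y)\in\mathcal X\times\mathcal X$. For a function $\alpha$ on $\mathcal X$ we use the abbreviations
$$\alpha=\alpha(x),\qquad\tilde\alpha=\alpha(y),\qquad\Delta\alpha=\alpha-\tilde\alpha.$$
Functions on $\mathcal X$ are not required to be continuous.

Let $\mathcal B$ be the ring of finite sums $\sum_i\alpha_i(x)\beta_i(y)$ with bounded factors. Let $\Sigma$ be the set of kernels $\mathrm{Tr}(U(x)W(y))$, where $U$ and $W$ take positive semidefinite values of some fixed order. Direct sums and tensor products show that $\Sigma$ is closed under addition and multiplication. It contains the squares of elements of $\mathcal B$, and all nonnegative functions of $x$ alone or of $y$ alone. We write $\gamma_1\le_\Sigma\gamma_2$ if $\gamma_2-\gamma_1\in\Sigma$.

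**Lemma 3.1** (i) *If $\omega\in\mathcal B$ and $\inf\omega>0$, then $\omega\in\Sigma$.*

(ii) *If $\omega_{ij},\gamma_i\in\mathcal B$ and $\sup|\omega_{ij}|<\eta$ for $1\le i,j\le k$, then*
$$\pm\sum_{i,j}\omega_{ij}\gamma_i\gamma_j\le_\Sigma k\eta\sum_i\gamma_i^2.$$

*Proof.* (i) Write $\omega=\langle\alpha(x),\beta(y)\rangle$ with bounded vector functions. Cover $\alpha(\mathcal X)$ by finitely many small cubes, each meeting it. If the cubes are small enough, then $\langle e,\beta(y)\rangle\ge0$ for every vertex $e$ and every $y$. Write $\alpha(x)=\sum_e\mu_e(x)e$ with $\mu_e\ge0$. Then $\omega=\sum_e\mu_e(x)\langle e,\beta(y)\rangle\in\Sigma$.

(ii) Apply (i) to the factors $\eta\pm\omega$ in
$$\eta(\gamma_i^2+\gamma_j^2)-2\omega\gamma_i\gamma_j=\tfrac12(\eta+\omega)(\gamma_i-\gamma_j)^2+\tfrac12(\eta-\omega)(\gamma_i+\gamma_j)^2,$$
with $\omega=\pm\omega_{ij}$, and sum over $i,j$. □

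In particular, for $\omega_i,\gamma_i\in\mathcal B$,
$$\Big(\sum_{i=1}^k\omega_i\gamma_i\Big)^2\le_\Sigma M\sum_{i=1}^k\gamma_i^2, \tag{6}$$
where $M$ depends only on $k$ and on upper bounds for the $|\omega_i|$.

The next lemma is the Hoffman–Wielandt inequality with a certificate.

**Lemma 3.2** *For any map $J:\mathcal X\to\mathbb S^k$ with eigenvalues $\theta_i=\lambda_i(J)$, we have $\sum_i(\Delta\theta_i)^2\le_\Sigma\mathrm{Tr}\big((\Delta J)^2\big)$.*

*Proof.* Let $E_i$ be the projection onto the first $i$ vectors of an ordered orthonormal eigenbasis of $J$. Then $J=\theta_kI+\sum_{i<k}(\theta_i-\theta_{i+1})E_i$. Hence the difference of the two sides is
$$2\sum_{i,j<k}(\theta_i-\theta_{i+1})(\tilde\theta_j-\tilde\theta_{j+1})\big(\min(i,j)-\mathrm{Tr}(E_i\tilde E_j)\big).$$
The last factor equals $\mathrm{Tr}(E_i(I-\tilde E_j))$ if $i\le j$, and $\mathrm{Tr}((I-E_i)\tilde E_j)$ otherwise. □

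Given a compact interval $\mathcal I$, call a rational function of several variables *admissible* if its denominator is a product of univariate polynomials without zeros in $\mathcal I$. Admissibility is preserved by differentiation, by divided differences in any variable, and by identification of variables.

**Lemma 3.3** *Let $z:\mathcal X\to\mathcal I^\nu$. Let $\Psi_y$ be a linear combination of finitely many fixed admissible functions, with coefficients bounded in $y$. Suppose that $\Psi_y$ and its gradient vanish at $z(y)$, and that its second partial derivatives are bounded by $\eta$ in absolute value on $\mathcal I^\nu$. Then*
$$\Psi_y(z(x))=\sum_{i,j}\omega_{ij}\Delta z_i\Delta z_j,\qquad\omega_{ij}\in\mathcal B,\quad|\omega_{ij}|\le\eta.$$

*Proof.* Changing one coordinate at a time gives $\Psi_y(z)=\sum_i\Psi_{y,i}(z,\tilde z)\Delta z_i$, where
$$\Psi_{y,i}(z,\tilde z)=\int_0^1\partial_i\Psi_y(z_1,\dots,z_{i-1},\tilde z_i+t\Delta z_i,\tilde z_{i+1},\dots,\tilde z_\nu)\,dt.$$
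This divided difference vanishes at $z=\tilde z$, and its partial derivatives in $z$ are bounded by $\eta$. Expand it in the same way. The resulting coefficients $\omega_{ij}$ are bounded by $\eta$. They are combinations of fixed admissible functions of $(z,\tilde z)$ with coefficients bounded in $y$, so they belong to $\mathcal B$. □

For $g=g_K$ put
$$\Gamma(p,\tilde p)=g(p)-g(\tilde p)-g'(\tilde p)(p-\tilde p).$$
We use the following form of the factorization argument of [13].

**Proposition 3.1** *Let $f:\mathcal X\to\mathbb R$. Suppose that there are affine functions $\ell_y$ with $\ell_y(y)=f(y)$, and functions $b_j\ge0$, $p_j>0$ on $\mathcal X$, such that*
$$\sum_{j=1}^{n_0}b_j(x)\,\Gamma(p_j(x),p_j(y))\le_\Sigma f(x)-\ell_y(x). \tag{7}$$
*Then there are an integer $n_1$ and an affine subspace $\mathcal L$ such that, for all $x\in\mathcal X$,*
$$f(x)=\min\Big\{\tau+\sum_{j=1}^{n_0}\hat g_K(a_j,b_j):\ (x,\tau,a,b,U)\in\mathcal L,\ \ a,b\ge0,\ \ U\in\mathbb S^{n_1},\ U\succeq0\Big\}. \tag{8}$$

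*Proof.* Let $\mathrm{Tr}(U(x)W(y))$ be the difference of the two sides of (7). Define $\mathcal L$ by the following linear equations, one for each $y\in\mathcal X$:
$$\tau+\sum_j\big[b_jg(\tilde p_j)+g'(\tilde p_j)(a_j-b_j\tilde p_j)\big]=\ell_y(x)+\mathrm{Tr}(UW(y)).$$
By convexity each bracket is at most $\hat g_K(a_j,b_j)$. Taking $y=x$ shows that every feasible point has value at least $f(x)$. The choice
$$b_j=b_j(x),\quad a_j=b_j(x)p_j(x),\quad U=U(x),\quad\tau=f(x)-\sum_j\hat g_K(a_j,b_j)$$
is feasible and has value $f(x)$. □

## 4 Properties of resolvents and Ritz values

In this section and the next, $\mathcal X$ is compact and $v\in\mathbb R^m$ is a unit vector. The maps $A,B$ are affine with values in $\mathbb S^m$. We assume that $A(x)$ and $B(x)$ are positive definite and commute for each $x\in\mathcal X$.

The matrix $T=A^{-1}B$ is then symmetric. Its spectrum lies in a fixed interval $\mathcal I=[s_-,s_+]$ with $0<s_-<s_+$. Put
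$$f_\phi(x)=v^TA\,\phi(T)v,\qquad\mathcal D(x,y)=\sum_{j=0}^{m-1}\|(\Delta T)\tilde T^jv\|^2.$$
The kernel $\mathcal D$ will measure the available curvature.

For $t>0$ let $u_t=(T+tI)^{-1}v$, and consider the affine function
$$\ell_{t,y}(x)=2\tilde u_t^TA(x)v-\tilde u_t^T(B(x)+tA(x))\tilde u_t.$$
Since $(B+tA)u_t=Av$, we have
$$D_t(x,y):=f_{1/(\cdot+t)}(x)-\ell_{t,y}(x)=\|w_t\|^2,\qquad w_t=(B+tA)^{1/2}\Delta u_t. \tag{9}$$
The entries of $w_t$ belong to $\mathcal B$, so $D_t\in\Sigma$.

**Proposition 4.1** *There is $c_0>0$ such that $c_0\mathcal D\le_\Sigma\sum_{i=1}^mD_{t_0+i}$ for all $t_0\in[0,1]$.*

*Proof.* Reduce $s^j\prod_{i=1}^m(s+t_0+i)$ modulo the characteristic polynomial of $\tilde T$. Divide the remainder by $\prod_i(s+t_0+i)$ and expand in partial fractions. This expresses $\tilde T^jv$ as a combination of the vectors $\tilde u_{t_0+i}$, with coefficients bounded in $y$ and $t_0$. On the other hand,
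$$(\Delta T)\tilde u_t=-(T+tI)\Delta u_t=-(T+tI)(B+tA)^{-1/2}w_t.$$
Now apply (6). □

For each $x$ choose an orthonormal basis $q_1=v,q_2,\dots,q_m$ in which $T$ is tridiagonal, with off-diagonal entries $\beta_1,\dots,\beta_{m-1}\ge0$. This is the Lanczos process, restarted arbitrarily if it breaks down. Let $J_k$ be the leading block of order $k$, and put
$$P_k(s)=\det(sI-J_k),\qquad\theta_{ki}=\lambda_i(J_k)\in\mathcal I,\qquad\pi_k=\beta_1\cdots\beta_k.$$
We set $P_0=1$, $\pi_0=1$ and $\pi_m=0$. The numbers $\theta_{ki}$ are the Ritz values. The three-term recurrence gives
$$P_k(T)v=\pi_kq_{k+1}\quad(k<m),\qquad P_m(T)=0. \tag{10}$$

**Proposition 4.2** *There is a constant $M$ such that*
$$(\pi_k\Delta\theta_{li})^2\le_\Sigma M\mathcal D,\qquad 0\le k<m,\quad1\le i\le l\le k+1.$$

*Proof.* Let $\mathcal J_k$ consist of all $\gamma\in\mathcal B$ with $(\tilde\pi_k\gamma)^2\le_\Sigma M\mathcal D$ for some $M$. By (6) these sets are ideals of $\mathcal B$. They increase with $k$, since the $\beta_i$ are bounded. For vectors and matrices, membership is understood entrywise. By (10),
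$$(\Delta T)\tilde q_i\in\mathcal J_{i-1}. \tag{11}$$

We prove by induction on $k<m$ that
$$\Delta q_1,\dots,\Delta q_{k+1}\in\mathcal J_k,\qquad\Delta\pi_k\in\mathcal J_0. \tag{12}$$
For $k=0$ these differences are zero. Assume (12). By (11),
$$\Delta(Tq_i)=T\Delta q_i+(\Delta T)\tilde q_i\in\mathcal J_k,\qquad i\le k+1.$$
The entries of $J_{k+1}$ are $q_i^TTq_j$. Consequently,
$$\Delta J_{k+1}\in\mathcal J_k. \tag{13}$$

If $k+1<m$, we obtain in the same way $\Delta w\in\mathcal J_k$ for
$$w=\beta_{k+1}q_{k+2}=Tq_{k+1}-\sum_{i\le k+1}(q_i^TTq_{k+1})q_i.$$
The identity
$$\|\Delta w\|^2=(\Delta\beta_{k+1})^2+\beta_{k+1}\tilde\beta_{k+1}\|\Delta q_{k+2}\|^2$$
shows that $\Delta\beta_{k+1}\in\mathcal J_k$. Hence
$$\tilde\beta_{k+1}\Delta q_{k+2}=\Delta w-(\Delta\beta_{k+1})q_{k+2}\in\mathcal J_k,$$
that is, $\Delta q_{k+2}\in\mathcal J_{k+1}$. Also $\Delta\pi_{k+1}=\beta_{k+1}\Delta\pi_k+\tilde\pi_k\Delta\beta_{k+1}\in\mathcal J_0$. This completes the induction.

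By (13) and Lemma 3.2, $\Delta\theta_{li}\in\mathcal J_k$ for $l\le k+1$. Therefore $\pi_k\Delta\theta_{li}=\tilde\pi_k\Delta\theta_{li}+\Delta\pi_k\,\Delta\theta_{li}\in\mathcal J_0$. □

We call $s_-$, the $\theta_{ki}(x)$ and the $\theta_{k+1,i}(x)$ the *nodes of level $k$*. With repetitions there are $2k+2$ of them. The weight $\pi_k^2$, with which Proposition 4.2 controls these nodes, also bounds their contribution to $f_\phi$.

**Proposition 4.3** *There are linear functionals $\Lambda_{k,x}$ on $C^\infty(\mathcal I)$ and a constant $M$ such that*
$$f_\phi(x)=\phi(s_-)\,v^TAv+\sum_{k=0}^{m-1}\Lambda_{k,x}\phi,\qquad|\Lambda_{k,x}\phi|\le M\pi_k^2\|\phi\|_{2m}.$$
*Each $\Lambda_{k,x}$ annihilates constants and depends only on the derivatives of orders $0,\dots,2m-1$ at the nodes of level $k$.*

*Proof.* Let $H_0\phi$ be the constant $\phi(s_-)$. For $k\ge1$, let $H_k\phi$ be the Hermite interpolant at the roots of $P_k^2$. Put
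$$\Lambda_{k,x}\phi=f_{H_{k+1}\phi-H_k\phi}(x).$$
Since $A$ commutes with $T$, formulas (1) and (10) give
$$|f_{\phi-H_k\phi}(x)|\le2\|A\|\,\pi_k^2\,\|\phi\|_{2k},\qquad0\le k\le m.$$
The right-hand side is zero for $k=m$, and $\pi_{k+1}\le s_+\pi_k$. All the assertions follow. □

## 5 Exact representations

The derivative of the logarithm is rational. The following lemma therefore isolates the transcendental part of $\Lambda_{k,x}\ln$ in divided differences of the form (3). Its coefficients remain bounded when nodes collide.

**Lemma 5.1** *Let $K\ge2$ be even, and let $z_1,\dots,z_\nu$ be points, not necessarily distinct, of a compact interval of length at most $\ell$. Let $\Lambda$ be a linear functional on smooth functions on this interval which depends only on the numbers $\psi^{(j)}(z_i)$, $0\le j<K$. Suppose that $\Lambda1=0$ and $|\Lambda\psi|\le\|\psi\|_K$. Let $\zeta_1,\dots,\zeta_{K\nu}$ be the list $z_1^{(K)},\dots,z_\nu^{(K)}$. Then*
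$$\Lambda\psi=-\sum_{i\ne j}c_{ij}\,\psi[z_i,z_j^{(K)}]+\sum_{l=1}^{K\nu}e_l\,\psi'[\zeta_1,\dots,\zeta_l],$$
*where $0\le c_{ij}\le M$, $|e_l|\le M$, and $M$ depends only on $K,\nu,\ell$.*

*Proof.* Let $t_1<t_2<\cdots$ be the distinct nodes, and put $\delta_i=t_{i+1}-t_i$. Choose a smooth function $\chi_i$ that rises from $0$ to $1$ within the middle third of $[t_i,t_{i+1}]$, is constant on either side, and satisfies $\|\chi_i\|_K\le M\delta_i^{-K}$. The numbers $\mu_i=\delta_i^K\Lambda\chi_i$ are then bounded.

Since $K$ is even, both functionals
$$\psi\mapsto\psi[t_{i+1},t_i^{(K)}],\qquad\psi\mapsto-\psi[t_i,t_{i+1}^{(K)}]$$
take the value $\delta_i^{-K}$ at $\chi_i$. Both vanish at $1$ and at $\chi_j$, $j\ne i$. For each $i$, subtract from $\Lambda$ the first one multiplied by $\mu_i$ if $\mu_i\le0$, and the second one multiplied by $\mu_i$ otherwise. This produces the terms with coefficients $c_{ij}$.

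The remaining functional $\Lambda^0$ satisfies $|\Lambda^0\psi|\le M\|\psi\|_K$ and annihilates $1$ and all the $\chi_i$. Hence it depends only on $\psi^{(j)}(t_i)$ with $1\le j<K$. We may therefore replace $\psi$ by a primitive of the Hermite interpolant of $\psi'$ at $\zeta_1,\dots,\zeta_{K\nu}$. By (1), the required formula holds with
$$e_l=\Lambda^0\Big(s\mapsto\int_{z_1}^s\prod_{i<l}(t-\zeta_i)\,dt\Big).$$
These numbers are bounded in terms of $K,\nu,\ell$. □

**Lemma 5.2** *Given an integer $L\ge1$ and $\eta>0$, there are an integer $d>L$ and a number $\alpha_0$ with the following property. For every list of $L$ points of $\mathcal I$, there is a function*
$$r(s)=\alpha_0+\sum_{t\in\mathcal T}\frac{\alpha_t}{s+t},\qquad\mathcal T=\{i/d:1\le i\le d^2\},\qquad\frac1{2d}\le\alpha_t\le\frac3{2d},$$
*which interpolates $-\ln$ at this list, with multiplicities, and satisfies $\|\ln+r\|_L\le\eta$.*

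*Proof.* Let $r_0$ be the Riemann sum for (5) with nodes $\mathcal T$ and weights $1/d$. The error $E=-\ln-r_0$ satisfies $\|E\|_L\to0$ as $d\to\infty$.

For $t_0\in\{1/d,2/d,\dots,1\}$ put $V(s)=\prod_{i=1}^L(s+t_0+i)$. Divide the Hermite interpolant of $EV$ by $V$. The quotient interpolates $E$ and has the form $\sum_{i=1}^L\epsilon_i/(s+t_0+i)$. By (1), $|\epsilon_i|\le M\|E\|_L$, with $M$ independent of $d$, $t_0$ and the list.

Add the average of these $d$ quotients to $r_0$. The points $t_0+i$ are distinct elements of $\mathcal T$, so each weight changes by at most $M\|E\|_L/d$. The resulting error has norm $O(\|E\|_L)$. It remains to take $d$ large. □

We can now prove the main result.

**Theorem 5.1** *Let $A,B$ be affine maps into $\mathbb S^m$ such that $A(x)$ and $B(x)$ are positive definite and commute at each point of a compact set $\mathcal X$. Let $v\in\mathbb R^m$, and let $K\ge2m$ be even. Then*
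$$f(x)=v^TA(x)\big(\ln A(x)-\ln B(x)\big)v$$
*has a representation (8) on $\mathcal X$ with $n_0\le4m^3$.*

*Proof.* The case $v=0$ is trivial. Otherwise, multiplying $A$ and $B$ by $\|v\|^2$, we may assume $\|v\|=1$. Thus $f=f_{-\ln}$, and we must verify the hypothesis of Proposition 3.1. Let $N$ be a large integer. In this proof $M$ denotes constants independent of $x$, $y$ and $N$.

*The affine functions.* For $y\in\mathcal X$, list $s_-$ and all the Ritz values $\theta_{ki}(y)$, each repeated $K^2+2$ times. The length $L$ of this list does not depend on $y$. Let $r_y$ be given by Lemma 5.2 with $\eta=1/N$, and put
$$\phi_y=-\ln-r_y,\qquad\ell_y(x)=\alpha_0v^TA(x)v+\sum_{t\in\mathcal T}\alpha_t(y)\,\ell_{t,y}(x).$$
The function $\phi_y$ vanishes on the spectrum of $T(y)$, so $\ell_y(y)=f(y)$. It also vanishes at $s_-$. By (9) and Proposition 4.3,
$$f(x)-\ell_y(x)=\sum_{t\in\mathcal T}\tilde\alpha_tD_t+\sum_{k=0}^{m-1}\Lambda_{k,x}\phi_y. \tag{14}$$
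Summing Proposition 4.1 over $t_0=1/d,\dots,1$ and using $\alpha_t\ge1/(2d)$, we obtain
$$\tfrac12c_0\mathcal D\le_\Sigma\sum_{t\in\mathcal T}\tilde\alpha_tD_t. \tag{15}$$

*A change of variable.* Put $\sigma(s)=Ns^{1/N}$ and $\mathcal I_N=\sigma(\mathcal I)$. On $\mathcal I$, each derivative of $\sigma$ of positive order is bounded uniformly in $N$, and $\sigma'\ge1/M$. Thus $\mathcal I_N$ has bounded length and lies in $[N/M,MN]$. The function
$$\psi_y(z)=\phi_y(\sigma^{-1}(z))=-N\ln z+\rho_y(z),\qquad\rho_y(z)=N\ln N-r_y\big((z/N)^N\big),$$
satisfies
$$\|\psi_y\|_{K^2+2}\le M/N\quad\text{on }\mathcal I_N. \tag{16}$$
For fixed $N$, $\rho_y$ is a combination of finitely many fixed functions admissible for $\mathcal I_N$, with coefficients bounded in $y$.

Fix $k$. Let $z_1(x),\dots,z_\nu(x)$ be the images under $\sigma$ of the nodes of level $k$, so that $\nu=2k+2\le K$. Apply Lemma 5.1 to $\psi\mapsto\Lambda_{k,x}(\psi\circ\sigma)$, after dividing by $M\pi_k^2$. This gives
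$$\Lambda_{k,x}\phi_y=\pi_k^2\Big(-\sum_{i\ne j}c_{ij}\psi_y[z_i,z_j^{(K)}]+\sum_le_l\,\psi_y'[\zeta_1,\dots,\zeta_l]\Big). \tag{17}$$
Here $c_{ij}\in[0,M]$ and $e_l\in[-M,M]$ depend on $x$ but not on $y$. If $\pi_k(x)=0$, the functional is zero and we take zero coefficients.

*Removing the transcendental terms.* Put $p_{ij}=z_j/z_i$. By (3),
$$-\psi_y[z_i,z_j^{(K)}]=Nz_j^{-K}\Gamma(p_{ij},\tilde p_{ij})+\Psi^{ij}_y(z), \tag{18}$$
where
$$\Psi^{ij}_y(z)=Nz_j^{-K}\big(g_K(\tilde p_{ij})+g_K'(\tilde p_{ij})(p_{ij}-\tilde p_{ij})\big)-\rho_y[z_i,z_j^{(K)}].$$
Regard $\Psi^{ij}_y$ and $\psi_y'[\zeta_1,\dots,\zeta_l]$ as functions of $z\in\mathcal I_N^\nu$. We check that they satisfy the assumptions of Lemma 3.3 with $\eta=M/N$.

First, they are combinations of fixed admissible functions with coefficients bounded in $y$, because $\psi_y'=-N/z+\rho_y'$.

Second, $\psi_y$ has a zero of order at least $K^2+2$ at every $\tilde z_i$. So all the divided differences in (17) vanish, with their gradients, at $z=\tilde z$. The same is true of the term containing $\Gamma$ in (18).

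Third, by (16) the second partial derivatives of those divided differences are $O(1/N)$. The second partial derivatives of the term containing $\Gamma$ are $O(N^{1-K})$, because $z_i$ and $z_j$ are comparable to $N$. Since $K\ge2$, this is also $O(1/N)$.

Put $b_{ij}=N\pi_k^2c_{ij}z_j^{-K}\ge0$. Lemma 3.3 and Lemma 3.1(ii), applied to (17) and (18), yield
$$-\frac MN\sum_i(\pi_k\Delta z_i)^2\le_\Sigma\Lambda_{k,x}\phi_y-\sum_{i\ne j}b_{ij}\Gamma(p_{ij},\tilde p_{ij}). \tag{19}$$

*Absorbing the error.* For the constant node, $\Delta z_i=0$. If $z_i=\sigma(\theta)$ for a Ritz value $\theta$, then $\Delta\theta=\omega\Delta z_i$, where $\omega$ is a divided difference of the polynomial $(z/N)^N$. Hence $\omega\in\mathcal B$ and $\omega\ge1/M$. Lemma 3.1(i) gives $(\Delta z_i)^2\le_\Sigma M(\Delta\theta)^2$. By Proposition 4.2,
$$(\pi_k\Delta z_i)^2\le_\Sigma M\mathcal D.$$
Sum (19) over $k$ and use (14) and (15). We obtain
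$$\Big(\frac{c_0}2-\frac MN\Big)\mathcal D\le_\Sigma f(x)-\ell_y(x)-\sum_{k}\sum_{i\ne j}b_{ij}\Gamma(p_{ij},\tilde p_{ij}),$$
where $b_{ij}$ and $p_{ij}$ also depend on $k$. For large $N$ the left-hand side belongs to $\Sigma$. This proves (7) with at most $m(2m)^2$ terms. □

**Corollary 5.1** (i) *On every compact set of pairs of positive definite matrices of order $n$, the function $S(X\|Y)$ has a representation (8). One can take $K=2n^2$ for real symmetric matrices and $K=4n^2$ for complex Hermitian matrices.*

(ii) *For every $C\succeq0$, the function $-\mathrm{Tr}(C\ln X)$ has a representation (8) with $K=2n$ on every compact set of positive definite matrices in $\mathbb S^n$.*

*Proof.* For (i) take $A=X\otimes I$, $B=I\otimes\bar Y$ and $v=\sum_ie_i\otimes e_i$, as in [9]. In the complex case identify $\mathbb C^{n^2}$ with $\mathbb R^{2n^2}$. For (ii) write $C=\sum_iv_iv_i^T$, take $A=I$ and $B=X$, and add the representations for the vectors $v_i$. □

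*Remark 5.1* Let $\mathcal X$ be a spectrahedron. Minimizing $f$ over $\mathcal X$ then becomes, by (8), a symmetric programming problem whose objective is continuous on the closed cone. Replace each $a_j$ and each $b_j$ by three equal nonnegative variables. Since $3\le2\sqrt3$, inequality (4) shows that the objective then satisfies the compatibility condition of [11], with constant $2$.

## 6 An explicit formulation

When $C$ is positive definite, classical relative entropy suffices, and the formulation can be written out.

**Theorem 6.1** *Let $C\in\mathbb S^n$ be positive definite with condition number $\kappa$. Let $0<s_-<s_+$, and choose an integer $k$ with*
$$N=2^k\ge\kappa\Big(1+\frac12\ln\frac{s_+}{s_-}\Big).$$
*For $s_-I\preceq X\preceq s_+I$, the number $-\mathrm{Tr}(C\ln X)$ is the optimal value of*
$$N\sum_{i=1}^nb_i\ln(b_i/a_i)\to\min,\qquad b_i=\mathrm{Tr}(CE_i),\quad a_i=\mathrm{Tr}(CZ_{ik})>0,$$
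*over symmetric matrices $E_i,Z_{i0},\dots,Z_{ik}$ subject to*
$$\sum_iE_i=I,\qquad\mathrm{Tr}E_i=1,\qquad\sum_iZ_{i0}=X,\qquad s_-E_i\preceq Z_{i0}\preceq s_+E_i, \tag{20}$$
$$\begin{pmatrix}E_i&Z_{i,l+1}\\Z_{i,l+1}&Z_{il}\end{pmatrix}\succeq0,\qquad0\le l<k, \tag{21}$$
$$\sum_{i\le j}\lambda_i(X)\le\sum_{i\le j}\mathrm{Tr}Z_{i0},\qquad1\le j<n. \tag{22}$$

*Proof.* Write $\lambda_i=\lambda_i(X)$. Rank-one spectral projections $E_i$ of $X$, together with $Z_{il}=\lambda_i^{2^{-l}}E_i$, are feasible and give the stated value.

For the converse put $\varphi(u)=e^u-1-u$. We claim that
$$N\varphi(u/N)\le\varphi(u)/\kappa,\qquad u\ge-\ln(s_+/s_-). \tag{23}$$
For $u\ge0$ the power series gives $N\varphi(u/N)\le\varphi(u)/N$. For $u\le0$ we have $N\varphi(u/N)\le u^2/(2N)$ and $\varphi(u)\ge u^2/(2+|u|)$. The last inequality is equivalent to $\tanh(|u|/2)\le|u|/2$. This proves (23).

Take any feasible point. By (20), $E_i\succeq0$, so $E_i=R_i^TR_i$ with $R_i$ of full row rank. All the $Z_{il}$ vanish on $\ker E_i$. Hence $Z_{il}=R_i^TY_{il}R_i$ with $Y_{il}$ symmetric. The spectrum of $Y_i=Y_{i0}$ lies in $[s_-,s_+]$, and (21) says that $Y_{i,l+1}^2\preceq Y_{il}$. Matrix monotonicity of the square root gives $Y_{ik}\preceq Y_i^{1/N}$. By Proposition 2.2,
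$$G=\ln X-\sum_iR_i^T\ln(Y_i)R_i\succeq0.$$
Put $V_i=\ln(Y_i/\lambda_i)$. Then
$$\sum_i\mathrm{Tr}\big(R_i^T\varphi(V_i)R_i\big)=\mathrm{Tr}G+\sum_i\frac{\mathrm{Tr}Z_{i0}-\lambda_i}{\lambda_i}\le\mathrm{Tr}G. \tag{24}$$
The inequality follows by summation by parts. Indeed, the numerators have nonnegative partial sums by (22), their total is zero, and $1/\lambda_i$ is nondecreasing.

Next, the inequality $\ln t\le t-1$ gives
$$Nb_i\ln\frac{a_i}{b_i}\le b_i\ln\lambda_i+N(a_i\lambda_i^{-1/N}-b_i)\le\mathrm{Tr}\Big(CR_i^T\big[\ln Y_i+N\varphi(V_i/N)\big]R_i\Big).$$
Summing and using (23) and (24), we obtain
$$N\sum_ib_i\ln\frac{a_i}{b_i}\le\mathrm{Tr}(C\ln X)-\mathrm{Tr}(CG)+\lambda_n(C)\mathrm{Tr}G\le\mathrm{Tr}(C\ln X).\qquad\square$$

Each constraint (22) has a standard semidefinite formulation that is valid jointly in $X$ and the $Z_{i0}$ [1]. Thus Theorem 6.1 uses $n$ scalar relative entropies and $O(n(k+1))$ matrix inequalities of order at most $2n$. The same proof applies to Hermitian matrices.

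*Remark 6.1* The spectral bounds do not restrict the minimization of $-\mathrm{Tr}(C\ln X)$ over a set of density matrices. If a positive definite feasible point has value $f_0>0$, then every point that is at least as good satisfies $e^{-f_0/\lambda_n(C)}I\preceq X\preceq I$. For example, the relative entropy from a full-rank state to the states with positive partial transpose is exactly the value of a problem with semidefinite and exponential cone constraints.

## 7 The matrix logarithm

The Ritz values in section 4 depend on the vector $v$. The inequality $Z\preceq\ln X$ involves all vectors $v$ at once, and we now show that this prevents a similar reduction.

Fix an o-minimal expansion of the real exponential field. The word *definable* refers to this structure. Powers, logarithms and all the $g_K$ are definable. We use definable choice, smooth cell decomposition, and the existence of one-sided limits of bounded definable functions of one variable (see [5]).

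**Theorem 7.1** *Let $0<s_-<s_+$. The set*
$$\mathcal H=\{(X,Z)\in\mathbb S^2\times\mathbb S^2:\ s_-I\preceq X\preceq s_+I,\ Z\preceq\ln X\}$$
*cannot be written as*
$$\{(X,Z):\ (X,Z,z_1,\dots,z_k)\in Q\text{ for some }z_1\in\mathcal K_1,\dots,z_k\in\mathcal K_k\},$$
*where $Q$ is convex and semialgebraic and the $\mathcal K_j\subset\mathbb R^3$ are definable closed convex cones.*

*Proof.* Suppose that such a description exists.

*Multipliers.* If no feasible $z_j$ is interior to $\mathcal K_j$, then all feasible $z_j$ lie in a plane through the origin. The corresponding section of $\mathcal K_j$ is polyhedral, so we can absorb it in $Q$ and project out $z_j$. By averaging, we may therefore assume that some feasible point has every $z_j$ interior.

Let $\mathcal O=\{Y:s_-I\prec Y\prec s_+I\}$. Fix $2k+1$ pairwise nonparallel unit vectors $v\in\mathbb R^2$. Operator concavity and Lagrange duality give $u_j^v(Y)\in\mathcal K_j^*$, for $Y\in\mathcal O$, such that
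$$v^T\big(\ln Y+D\ln(Y)(X-Y)-Z\big)v\ge\sum_j\langle u_j^v(Y),z_j\rangle\quad\text{on }Q. \tag{25}$$
Choose these multipliers definably. Also choose definably feasible values $z_j(X)$ for the point $(X,\ln X)$. Put
$$F_j^v(X,Y)=\langle u_j^v(Y),z_j(X)\rangle.$$
By (25), these functions are nonnegative and bounded, and they vanish at $X=Y$.

*The Hessians.* There is a dense open definable set $\mathcal O'\subset\mathcal O$ on which the chosen maps are $C^2$, and on which each $z_j$ is locally of one type: zero, interior, or a nonzero boundary point. Let $h_j^v(Y)$ be the Hessian of $F_j^v(\cdot,Y)$ at $Y\in\mathcal O'$. It is positive semidefinite. We claim that its kernel contains a hyperplane independent of $v$.

For the first two types, $h_j^v=0$. For the third, write $u=u_j^v$ and $z=z_j$. The map $z/\|z\|$ takes values in a subset of the sphere with empty interior, so its derivative has rank at most one. Differentiating the identities $\langle u,z\rangle=0$ and $\langle u,Dz\rangle=0$ gives
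$$\langle Du,z\rangle=0,\qquad h_j^v(\xi,\xi')=-\langle Du\,\xi',Dz\,\xi\rangle.$$
Hence $h_j^v(\xi,\cdot)=0$ whenever $D(z/\|z\|)\xi=0$. This proves the claim.

At $sI$ the Hessian of $-v^T\ln(X)v$ is $\xi\mapsto\|\xi v\|^2/s^2$, which vanishes at $\xi_v=I-vv^T$. Let $Y=sI+\epsilon E\in\mathcal O'$, where $s\in(s_-,s_+)$ and $\|E\|\le1$. Then (25) gives
$$h_j^v(\xi_v,\xi_v)\le M\epsilon.$$
Any three of the $\xi_v$ form a basis of $\mathbb S^2$. So there is $c>0$ such that every linear form of norm one has absolute value at least $c$ at all but at most two of them. By the claim, for each $j$ we have $\|h_j^v\|\le M\epsilon/c^2$ with at most two exceptional vectors $v$. Some $v$ is therefore exceptional for no $j$.

The set $\mathcal O\setminus\mathcal O'$ has measure zero. By Fubini's theorem and cell decomposition, we can fix $E$, $v$, a compact interval $\mathcal I_0$ and $\epsilon_0>0$ such that
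$$Y_s=sI+\epsilon E\in\mathcal O',\qquad\|h_j^v(Y_s)\|=O(\epsilon)$$
for all $j$, all $s\in\mathcal I_0$ and $0<\epsilon<\epsilon_0$.

*Passing to the limit.* Put $F_{j,\epsilon}(s,t)=F_j^v(Y_s,Y_t)$. Among the vectors $u_j^v(Y_t)$, $t\in\mathcal I_0$, choose a basis of their span that has maximal volume. Cramer's rule gives
$$F_{j,\epsilon}(s,t)=\sum_{i=1}^3\alpha_i(s,\epsilon)\gamma_i(t,\epsilon),\qquad|\gamma_i|\le1,$$
where each $\alpha_i$ is zero or has the form $F_{j,\epsilon}(\cdot,t_i)$. The factors are bounded and can be chosen definably. They therefore have definable limits $\alpha_i^0,\gamma_i^0$ as $\epsilon\to0$.

Shrink $\mathcal I_0$ and $\epsilon_0$ so that $\alpha_i$ and $\alpha_i^0$ are $C^3$, and $\partial_s^2\alpha_i$ and $\partial_s^3\alpha_i$ have constant signs. When convex or concave functions converge to a differentiable limit, their derivatives converge at interior points. Applying this twice, we see that $F_j^0=\sum_i\alpha_i^0(s)\gamma_i^0(t)$ satisfies
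$$\partial_s^lF_j^0(s,t)\big|_{s=t}=0,\qquad l=0,1,2. \tag{26}$$

Pass to a subinterval on which the span of the $\alpha_i^0$ has minimal dimension. A basis of this span is then independent on every subinterval, so its Wronskian has no zeros on some smaller interval. The dimension is at most three, and thus (26) forces $F_j^0=0$ there.

Do this successively for all $j$. Convergence of convex or concave functions is locally uniform. Hence, on some nondegenerate compact interval $\mathcal I_1$,
$$\delta_\epsilon(t):=\sup_{s\in\mathcal I_1}\sum_jF_{j,\epsilon}(s,t)\to0,\qquad t\in\mathcal I_1.$$

*The contradiction.* Write $z=(z_1,\dots,z_k)$. Another choice of maximal volume gives $s_1,\dots,s_{3k}\in\mathcal I_1$ such that
$$\Pi_\epsilon=\Big\{\sum_i\mu_iz(Y_{s_i}):|\mu_i|\le1\Big\}$$
contains $z(Y_s)$ for all $s\in\mathcal I_1$. Define
$$\Phi_\epsilon(t)=\sup\{v^TZv:(Y_t,Z,z)\in Q,\ z\in\Pi_\epsilon\}.$$
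By (25),
$$0\le\Phi_\epsilon(t)-v^T\ln(Y_t)v\le3k\,\delta_\epsilon(t).$$
So $\Phi_\epsilon(t)\to\ln t$ on $\mathcal I_1$.

The functions $\Phi_\epsilon$ belong to one semialgebraic family, whose parameters are $\epsilon$ and the generators of $\Pi_\epsilon$. By quantifier elimination, their graphs lie in the zero sets of nonzero polynomials of bounded degree. Normalize these polynomials and take a convergent subsequence. The limit is a nonzero polynomial vanishing at $(t,\ln t)$ for all $t\in\mathcal I_1$, which is impossible. □

*Remark 7.1* Let $g$ be closed, convex and definable, and let $x$ range over a Euclidean Jordan algebra. The constraint $\mathrm{tr}\,g(x)\le t$ holds if and only if $\sum_ig(\mu_i)\le t$ for some decreasingly ordered vector $\mu$ that majorizes the eigenvalues of $x$. This majorization condition is convex and semialgebraic. Theorem 7.1 therefore covers any finite number of such constraints, of arbitrary ranks, and their perspectives. It also applies to the operator relative entropy cone of any order $n\ge2$, from which $\mathcal H$ is obtained by linear and semidefinite constraints.

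## 8 Concluding remarks

On compact sets of positive definite arguments, the quantum relative entropy and $-\mathrm{Tr}(C\ln X)$ reduce exactly to semidefinite constraints and perspectives of a scalar function of the kind considered in [10,11]. The operator relative entropy has no such reduction with definable scalar functions.

Theorem 5.1 is an existence result. The function $g_K$ and the bound on the number of scalar terms depend only on $m$. The subspace $\mathcal L$, which has real coefficients, and the order of the semidefinite block also depend on the data and on $\mathcal X$. We have not estimated that order, and we claim no computational advantage over [8,15]. The formulation of Theorem 6.1 is explicit and of moderate size, but we have not tested it numerically. Our proofs use positive lower bounds on the spectra, and we do not know whether Corollary 5.1 extends to the whole cone.
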